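# The convergence rate of gradient-descent consensus on fixed networks: square-root dependence on the spectral gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the gradient-descent consensus algorithm of Zanella et al. on a fixed undirected network whose consensus matrix is positive semidefinite with spectral gap at least $1-\sigma$. The local costs are smooth and strongly convex with condition number $\kappa>1$. We tune the relaxation parameter and a common scale factor of the costs. For quadratic costs we determine exactly the best worst-case rate $\eta(\kappa,\sigma)$ of this algorithm. The quantity $1-\eta$ has order $\min\{1/\kappa,\sqrt{(1-\sigma)/\kappa}\}$, whereas the original analysis gives order $(1-\sigma)/\kappa$. For non-quadratic costs the best rate lies between $\eta(\kappa,\sigma)$ and $\eta(\kappa+2,\sigma)$. It equals the former if $\sigma\le(\kappa-1)/(\kappa+1)$ or $(\kappa-1)^4(1-\sigma)\ge8\kappa$. Under the same assumptions on costs and network, we also lower the iteration bound of NIDS and exact diffusion from order $\kappa+1/(1-\sigma)$ to order $\kappa+\sqrt{\kappa/(1-\sigma)}$.**

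***Index Terms*— distributed optimization, consensus algorithms, rate of convergence, Zames-Falb multipliers, exact diffusion**

## I. Introduction

The speed of a distributed optimization algorithm depends on the conditioning of the costs and on the connectivity of the network. In large sparse networks the second factor often dominates.

Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1] quantify both effects for scalar quadratic costs. Their Newton-Raphson consensus exchanges curvatures and converges at the averaging rate $\sigma$. Their gradient-descent consensus transmits a single variable, and Theorems 3 and 4 of [1] bound its stability region and rate by a small-gain argument. When the curvatures span a ratio $\kappa$, the rate certified there is no better than $1-2(1-\sigma)/(\sigma(\kappa-1))$. Non-quadratic costs are left as an open question.

Related work falls into three groups.

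The first group concerns methods without momentum. With relaxation parameter one, the gradient algorithm of [1] is the recursion now known as NIDS [2] or exact diffusion [3]. Its known analyses [2], [4], [5] give $O(\kappa+1/(1-\sigma))$ iterations per digit of accuracy. For positive semidefinite consensus matrices, the best explicit rate that we know is $\max\{(\kappa-1)/(\kappa+1),\sqrt\sigma\}$ [4].

The second group concerns acceleration. The optimal worst-case order of communication for black-box span methods is $\sqrt{\kappa/(1-\sigma)}$ [6]. It is attained with Nesterov momentum [6], [7] and, on well-connected networks, by skipping communications at random [8]. For averaging problems, a square-root dependence on the gap is known for second-order diffusion [9] and for ADMM [10].

The third group uses robust control. Rates over switching graphs are certified by semidefinite programming in [11], and algorithms are synthesized in the frequency domain in [12]. The recent paper [13] is closest to ours in aim. It studies exact worst-case rates of gradient tracking, which is a different recursion.

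Here we keep the gradient algorithm of [1] and change only its tuning and analysis. We assume that: a) the local costs are smooth and strongly convex, in any dimension; b) communications are synchronous; c) the consensus matrix is fixed, symmetric and positive semidefinite.

Theorem 6 gives the exact best rate of this algorithm for quadratic costs. For general costs it gives that rate up to replacing $\kappa$ by $\kappa+2$, and exactly in an explicit range. When $\kappa(1-\sigma)\le1$, the algorithm thus reaches the order of the accelerated methods without added momentum, inner loops or conjugate functions. Theorem 7 gives a non-asymptotic bound of the same order for NIDS and exact diffusion. To our knowledge, neither result was known. Our main tool is the multiplier method of Zames and Falb [14], in the exponentially weighted form of [15], [16].

## II. Problem formulation and notation

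Each of $N\geq2$ agents holds a $\mu$-strongly convex cost $\psi_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, where $0<\mu<L$. We call such costs *admissible* and set $\kappa:=L/\mu$. The agents seek the minimizer $x^*$ of $\sum_i\psi_i$.

The consensus matrix $P$ is symmetric, stochastic and compatible with the graph. For a given $\sigma\in(0,1)$, its eigenvalues satisfy
$$1=\lambda_1>\sigma\ge\lambda_2\ge\dots\ge\lambda_N\ge0. \tag{1}$$
Nonnegative eigenvalues can be arranged without extra communication. Any symmetric consensus matrix can be replaced by $(P-\lambda_NI)/(1-\lambda_N)$, which has smallest eigenvalue $0$ and at least half the original gap.

Bold letters denote stacks of $N$ local vectors, and $P$ acts on the agent index. The stack of the gradients $\nabla\psi_i(x_i)$ is $\nabla\boldsymbol\psi(\boldsymbol x)$, and $\boldsymbol x^*$ consists of $N$ copies of $x^*$. Norms are Euclidean. The *rate* of a trajectory is $\limsup_k\|\boldsymbol x(k)-\boldsymbol x^*\|^{1/k}$.

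## III. Distributed gradient descent

We analyze Algorithm 2 of [1], with one consensus step per iteration, applied to the costs $\alpha\psi_i$. The factor $\alpha$ does not change the minimizer.

**Algorithm 1** Gradient-descent consensus [1]

*(parameters)* $\varepsilon,\alpha>0$, and $\boldsymbol g(\boldsymbol x):=\boldsymbol x-\alpha\nabla\boldsymbol\psi(\boldsymbol x)$.

*(initialization)* $\boldsymbol x(0)$ arbitrary, $\boldsymbol y(0)=\boldsymbol 0$, $\boldsymbol g(\boldsymbol x(-1)):=\boldsymbol 0$.

*(iteration)* For $k=1,2,\dots$
$$\begin{aligned}\boldsymbol y(k)&=P\big[\boldsymbol y(k-1)+\boldsymbol g(\boldsymbol x(k-1))-\boldsymbol g(\boldsymbol x(k-2))\big],\\ \boldsymbol x(k)&=(1-\varepsilon)\boldsymbol x(k-1)+\varepsilon\boldsymbol y(k).\end{aligned}$$

We first write the algorithm as a feedback system. We then find the limit that identical curvatures impose on its rate, and finally show that heterogeneous and non-quadratic costs add little or nothing to this limit.

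### A. Transformation into a feedback system

Define
$$\begin{gathered}\boldsymbol\xi(k):=\boldsymbol x(k)-\boldsymbol x^*,\qquad \boldsymbol u(k):=\varepsilon\alpha\big(\nabla\boldsymbol\psi(\boldsymbol x(k))-\nabla\boldsymbol\psi(\boldsymbol x^*)\big),\\ \boldsymbol s(k):=\varepsilon\big(\boldsymbol g(\boldsymbol x(k-1))-\boldsymbol y(k)+\alpha\nabla\boldsymbol\psi(\boldsymbol x^*)\big).\end{gathered}$$
With $\boldsymbol e:=\varepsilon\boldsymbol\xi-\boldsymbol u-\boldsymbol s$, the algorithm becomes
$$\boldsymbol\xi(k+1)=(1-\varepsilon)\boldsymbol\xi(k)+P\boldsymbol e(k),\qquad \boldsymbol s(k+1)=\boldsymbol s(k)+(I-P)\boldsymbol e(k). \tag{2}$$
Since $\boldsymbol s(0)=\varepsilon\alpha\nabla\boldsymbol\psi(\boldsymbol x^*)$, the components of $\boldsymbol s(k)$ always sum to zero.

Expand the signals in an orthonormal eigenbasis of $P$, and write $\hat\xi=\sum_{k\ge0}\xi(k)z^{-k}$ for transforms, viewed as formal series. Eliminating $\hat s$ in the component with eigenvalue $\lambda$ gives
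$$\chi_{\lambda,0}(z)\,\hat\xi+\beta_\lambda(z)\,\hat u=\iota_\lambda(z). \tag{3}$$
For $\lambda\ne1$ we have $\beta_\lambda=\lambda(z-1)$, $\iota_\lambda=z(z-\lambda)\xi(0)-\lambda z\,s(0)$ and
$$\chi_{\lambda,h}(z):=(1-\lambda)z(z-1+\varepsilon)+\lambda(z-1)(z-1+h).$$
For the average component, $\beta_1=1$, $\iota_1=z\xi(0)$ and $\chi_{1,h}(z):=z-1+h$.

In both cases $\chi_{\lambda,h}=\chi_{\lambda,0}+h\beta_\lambda$ is monic. For $\lambda>0$ and $z\neq1$,
$$\chi_{\lambda,h}(z)=\beta_\lambda(z)\big(h-h_\lambda(z)\big),\qquad h_\lambda(z):=1-\frac z\lambda+\varepsilon\,\frac{1-\lambda}{\lambda}\,\frac z{1-z}. \tag{4}$$

### B. The limit imposed by identical curvatures

For $\rho\in(0,\sigma]$ put
$$r:=1-\rho,\qquad m:=1-\frac{\rho^2}\sigma,\qquad M:=r+\frac{2\rho^2(1-\sigma)}{\sigma r}, \tag{5}$$
so that
$$K(\rho):=\frac Mm=1+\frac{\rho}{(1-\rho)(\sigma-\rho^2)}\Big[(1+\rho)(1-\sigma)-(1-\rho)^2\Big].$$
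The bracket increases from a negative to a positive value, and its prefactor is positive and increasing. Thus $K<1$ before the zero of the bracket. From there on, $K$ increases strictly to $K(\sigma)=(1+\sigma)/(1-\sigma)$. We may therefore define
$$\eta(\kappa,\sigma):=\begin{cases}\dfrac{\kappa-1}{\kappa+1}&\text{if }\sigma\le\dfrac{\kappa-1}{\kappa+1},\\[2mm] \text{the unique }\rho\in(0,\sigma)\text{ with }K(\rho)=\kappa&\text{otherwise.}\end{cases} \tag{6}$$
The second case amounts to solving a cubic equation.

**Lemma 1** Suppose that $0$ and $\sigma$ are eigenvalues of $P$. For all $\varepsilon,\alpha>0$ there are admissible scalar quadratic costs and an initial point for which the rate is at least $\eta(\kappa,\sigma)$.

*Proof.* Take $\psi_i(x)=\frac a2(x-b_i)^2$ with $a\in\{\mu,L\}$, and let $h=\varepsilon\alpha a$. We use three instances for each $a$.

- If $\boldsymbol b=\boldsymbol 0$ and $\boldsymbol x(0)=\mathbb 1$, the rate is $|1-h|$.
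- If $\boldsymbol b=\boldsymbol 0$ and $\boldsymbol 0\neq\boldsymbol x(0)\in\ker P$, the rate is $|1-\varepsilon|$.
- If $P\boldsymbol b=\sigma\boldsymbol b\neq\boldsymbol 0$ and $\boldsymbol x(0)=\boldsymbol 0$, then (3) gives $\hat{\boldsymbol\xi}=\sigma hz\,\boldsymbol b/\chi_{\sigma,h}(z)$. The rate is the largest modulus of a root of $\chi_{\sigma,h}$.

Suppose that all six rates are at most some $\rho\in(0,\eta(\kappa,\sigma))$. The first instances give $\kappa\le(1+\rho)/(1-\rho)$, a contradiction in the first case of (6).

In the second case $\rho<\sigma$. The second instances give $\varepsilon\le1+\rho$. The third give $\chi_{\sigma,h}(0)\le\rho^2$ and $\chi_{\sigma,h}(\rho)\ge0$, which imply $h\ge m$ and $h\le M$, respectively. Hence $\kappa\le K(\rho)$, contradicting $\rho<\eta(\kappa,\sigma)$. ∎

Such a matrix exists for every $\sigma$. For $N=3$, take $P=\sigma Q+(1-\sigma)\mathbb 1\mathbb 1^T/3$, where $Q$ averages two agents and leaves the third unchanged.

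### C. Stability analysis

Throughout this subsection $\rho\in(0,\sigma]$ satisfies $K(\rho)>1$, the numbers $r,m,M$ are those in (5), and $\varepsilon=1+\rho$. Let $\Lambda:=(0,\sigma]\cup\{1\}$ and
$$t_0:=\frac{\varepsilon(1-\sigma)-r^2}2>0,\qquad f_0:=\rho r-t_0=\frac{\varepsilon(\sigma-\rho)}2\ge0,\qquad w:=M-m=\frac{2\rho t_0}{\sigma r}.$$
These identities and $\rho\le\sigma$ give
$$r\le m\le2r,\qquad M\le\varepsilon,\qquad 2t_0\ge rw,\qquad \sigma-\rho\le2\rho r/\varepsilon. \tag{7}$$

For $h\in[m,M]$ and $\lambda\in[0,\sigma]$ we have $\chi_{\lambda,h}(0)=\lambda(1-h)\le\rho^2$, and also
$$\chi_{\lambda,h}(-\rho)=\lambda\varepsilon(\varepsilon-h)\ge0,\qquad \chi_{\lambda,h}(\rho)=2\rho^2(1-\lambda)-\lambda r(h-r)\ge0.$$
Moreover $|1-h|\le\rho$. By the Jury test for real quadratics,
$$\chi_{\lambda,h}(z)\ne0\quad\text{for }|z|>\rho,\ h\in[m,M],\ \lambda\in\Lambda\cup\{0\}. \tag{8}$$

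Heterogeneous costs couple the components in (3), so we need one frequency inequality valid for all of them. For $h\in\mathbb C$ and $\varphi\in\mathbb R$ let
$$F_{m,M}(h,\varphi):=\operatorname{Re}\big[(1+\mathrm i\varphi)(h-m)(\bar h-M)\big].$$
On the circle $|z|=\rho$ we write $t:=\rho-\operatorname{Re}z\in[0,2\rho]$ and $\omega:=\operatorname{Im}z$, so that $\omega^2=t(2\rho-t)$.

**Lemma 2** Let $|z|=\rho$, and suppose that $f:=\varphi\omega$ satisfies
$$\begin{aligned}0\le f-f_0t/t_0&\le m-r&&\text{if }t<t_0,\\ \rho r-t\le f&\le\min\{f_0t/t_0,\ r(2\rho-t)/\varepsilon\}&&\text{if }t\ge t_0.\end{aligned} \tag{9}$$
Then $F_{m,M}(h_\lambda(z),\varphi)\ge0$ for every $\lambda\in\Lambda$.

*Proof.* Denote this quantity by $F$. For $\lambda=1$ we have $h_1(z)=r+t-\mathrm i\omega$. Using $2\rho-2(m-r)-w=wf_0/t_0$, we get
$$F=(m-r)^2+w\,(m-r+f_0t/t_0-f)\ge0.$$

Now let $\lambda\le\sigma$, and put
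$$n:=\frac1\lambda-\frac1\sigma\ge0,\qquad D:=|1-z|^2=r^2+2t,\qquad S:=\varepsilon^2-D=4\rho-2t.$$
The number $\zeta:=\rho^2-z=t-\rho r-\mathrm i\omega$ satisfies $|\zeta|^2=\rho^2D$ and $z/(1-z)=-\zeta/D$. Thus (4) gives
$$h_\lambda(z)-m=\tau\zeta-\rho^2n,\qquad \tau:=\tau_0-n\,\frac{\varepsilon-D}D,\qquad \tau_0:=\frac{2(t-t_0)}{\sigma D}.$$
With $G:=\operatorname{Re}[(1+\mathrm i\varphi)\zeta]=f+t-\rho r$, it follows that
$$F=|\tau\zeta-\rho^2n|^2+w(\rho^2n-\tau G).$$

Define $\Gamma$ by $G=\Gamma\rho r(t-t_0)/t_0$. If $t=t_0$, then (9) forces $G=0$, and we take $\Gamma=0$. In all cases $wG=\Gamma\rho^2D\tau_0$. Expanding in $n$, with $2(t-\rho r)=D-\varepsilon r$, gives
$$\frac F{\rho^2}=(1-\Gamma)D\tau_0^2+n\Big(w-\tau_0\big[(1-\Gamma)S+\Gamma\rho\varepsilon\big]\Big)+\frac{\rho S}D\,n^2. \tag{10}$$
Since $G-\rho r(t-t_0)/t_0=f-f_0t/t_0$, condition (9) implies $\Gamma\le1$.

If $t<t_0$, then $\tau_0<0$ and $D<\varepsilon$. The square bracket in (10) equals $\rho\varepsilon+(1-\Gamma)(\varepsilon-D)>0$, so all three terms are nonnegative.

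If $t\ge t_0$, then $\tau_0\ge0$ and $\Gamma\in[0,1]$, so $(1-\Gamma)S\le4\rho$. The first and last terms of (10) sum to at least
$$2n\tau_0\sqrt{(1-\Gamma)\rho S}\ \ge\ n\tau_0(1-\Gamma)S.$$
Therefore
$$F/\rho^2\ge n(w-\tau_0\Gamma\rho\varepsilon)=nw\Big(1-\frac{\varepsilon G}{\rho D}\Big).$$
This is nonnegative, because $G\le\rho D/\varepsilon$ is equivalent to $f\le r(2\rho-t)/\varepsilon$. ∎

The function
$$f_*(t):=\min\big\{f_0t/t_0,\ \max\{\rho r-t,0\}\big\}$$
satisfies (9) and vanishes where $\omega=0$. So a suitable $\varphi$ exists at every point of the circle, which will suffice for quadratic costs.

For general costs, $\varphi$ must come from a Zames-Falb multiplier. We use
$$Z_\theta(z):=\frac{z-\rho^2}{z-\theta\rho^2},\qquad\theta\in[\rho,1].$$
On the circle, $Z_\theta$ is a positive multiple of $1+\mathrm i\varphi_\theta(z)$, where
$$\varphi_\theta(z):=\frac{(1-\theta)\,\omega}{(1+\theta)t+r(1-\theta\rho)}.$$

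**Lemma 3** There is $\theta\in[\rho,1]$ such that, for each $|z|=\rho$, some $\varphi^\sharp$ satisfies the hypothesis of Lemma 2 and
$$w^2\big(\varphi^\sharp-\varphi_\theta(z)\big)^2\le4m^3/M.$$
If $\rho=\sigma$ or $(K(\rho)-1)^4(1-\sigma)\ge8K(\rho)$, one can take $\varphi^\sharp=\varphi_\theta(z)$.

*Proof.* We have
$$f_\theta(t):=\varphi_\theta\,\omega=\nu\,\frac{t(2\rho-t)}{t+c},\qquad \nu:=\frac{1-\theta}{1+\theta}\le\frac r\varepsilon,\qquad c:=\frac{r(1-\theta\rho)}{1+\theta}\ge\frac{r^2}2.$$
This function vanishes identically for $\theta=1$. If $f_\rho(t_0)\ge f_0$, choose $\theta$ by continuity so that $f_\theta(t_0)=f_0$. Otherwise take $\theta=\rho$. Let $\Delta:=f_0-f_\theta(t_0)\ge0$. Direct computation gives
$$f_0-f_\rho(t_0)=\frac{\varepsilon\rho r^3-2\rho t_0^2-(1+2\rho)r^2t_0}{\varepsilon(t_0+r^2)},\qquad\text{hence}\qquad\Delta\le\frac{\rho r^3}{t_0+r^2}. \tag{11}$$

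*The upper bounds in (9) hold for $f_\theta$.* For $t\ge t_0$ this follows from $\nu\le r/\varepsilon$ and the fact that $f_\theta(t)/t$ is nonincreasing. For $t<t_0$,
$$f_\theta(t)-f_\theta(t_0)\frac t{t_0}=f_\theta(t_0)\,\frac{t(t_0-t)}{t+c}\,\frac{2\rho+c}{t_0(2\rho-t_0)}\le\frac{f_0}{\rho\varepsilon}\cdot\frac{t_0(2\rho+c)}{t_0+4c}.$$
Here we used $2\rho-t_0\ge\rho\varepsilon$ and
$$t_0^2(t+c)-t(t_0-t)(t_0+4c)=t_0t^2+c(t_0-2t)^2\ge0.$$
The fraction $t_0(2\rho+c)/(t_0+4c)$ increases with $t_0\le\rho r$ and decreases with $c\ge r^2/2$. Consequently
$$f_\theta(t)-f_0\frac t{t_0}\le(\sigma-\rho)\,\frac{\rho+r^2/4}{1+r}\le(\sigma-\rho)\frac\rho\sigma=m-r.$$
The second inequality uses $\sigma\le\min\{1,3\rho\}$, which follows from (7).

*The lower bounds in (9) nearly hold.* By the previous step, $f^\sharp:=\max\{f_\theta,f_*\}$ satisfies (9). Set $\varphi^\sharp:=f^\sharp/\omega$, or $\varphi^\sharp:=0$ if $\omega=0$. Since $f_\theta(t)/t$ is nonincreasing and $f_\theta(t)+t$ is nondecreasing,
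$$0\le f^\sharp-f_\theta\le\Delta\min\{t/t_0,1\}.$$
This difference vanishes for $t\ge\rho r$, while $\omega^2\ge\rho\varepsilon t$ for $t\le\rho r$. Hence $(\varphi^\sharp-\varphi_\theta)^2\le\Delta^2/(\rho\varepsilon t_0)$. By (11) and (7),
$$w^2(\varphi^\sharp-\varphi_\theta)^2\le\frac{4\rho^3}{\sigma^2\varepsilon}\,\frac{r^4t_0}{(t_0+r^2)^2}\le\frac{2r^4}{t_0+2r^2}\le\frac{4r^3}{w+4r}\le\frac{4m^3}M.$$

*The exact cases.* It suffices to show $\Delta=0$. If $\rho=\sigma$, this holds because $f_0=0$. In the other case write $K=K(\rho)$. By (7), $2t_0\ge(K-1)r^2$. Since $2t_0+r^2=\varepsilon(1-\sigma)$, also $2t_0\ge\varepsilon(1-\sigma)(K-1)/K$. Thus
$$(2t_0)^4\ge\varepsilon r^6(K-1)^4(1-\sigma)/K\ge4\varepsilon^2r^6.$$
So $2t_0^2\ge\varepsilon r^3$, and the identity in (11) gives $\Delta=0$. ∎

The remaining phase error can be absorbed by shortening the interval $[m,M]$.

**Lemma 4** Let $m\le m'<M'\le M$ and $w^2(\varphi-\varphi^\sharp)^2\le4(m'-m)(M-M')$. Then $F_{m,M}(h,\varphi^\sharp)\ge0$ implies $F_{m',M'}(h,\varphi)\ge0$.

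*Proof.* Let $b:=(M'-m')/w$. If $b=1$, then $\varphi=\varphi^\sharp$ and there is nothing to prove. Otherwise translate $h$ and the four endpoints by a common real number so that $m'=bm$ and $M'=bM$. Then
$$F_{m',M'}(h,\varphi)-bF_{m,M}(h,\varphi^\sharp)=(1-b)|h|^2+bw(\varphi-\varphi^\sharp)\operatorname{Im}h+\frac{b(m'-m)(M-M')}{1-b}.$$
As a quadratic in $\operatorname{Im}h$, the right side has nonpositive discriminant. ∎

We now pass from the frequency inequality to convergence. The argument is that of [14]–[16]. We give it in full because our inequalities are not strict.

**Lemma 5** Let $m':=\varepsilon\alpha\mu$ and $M':=\varepsilon\alpha L$ lie in $[m,M]$. Suppose that, for some $\theta\in[\rho,1]$,
$$F_{m',M'}(h_\lambda(z),\varphi_\theta(z))\ge0\qquad\text{for all }|z|=\rho,\ \lambda\in\Lambda.$$
Then, for every $\bar\rho\in(\rho,1)$ and all admissible costs,
$$\|\boldsymbol\xi(k)\|\le C\bar\rho^{\,k}\big(\|\boldsymbol\xi(0)\|+\|\boldsymbol s(0)\|\big),$$
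where $C$ is independent of $k$, $N$, $d$, the costs, the initial point and the matrix $P$ satisfying (1).

*Proof.* *The linear part.* Let $T_\lambda:=Z_\theta\,\chi_{\lambda,m'}/\chi_{\lambda,M'}$. Fix $\lambda\in\Lambda$ and $m'<m''<M''<M'$. The polynomial $\chi_{\lambda,M''}$ has no root on the circle, since $h_\lambda(z)=M''$ would violate the hypothesis. By (8), the function $Z_\theta\chi_{\lambda,m''}/\chi_{\lambda,M''}$ is then analytic on $|z|\ge\rho$, including infinity. Its real part is nonnegative on the circle by (4) and Lemma 4, and hence also outside the circle.

Letting $m''\to m'$ and $M''\to M'$ gives $\operatorname{Re}T_\lambda\ge0$ on $|z|>\rho$. By continuity this also holds for $\lambda=0$. Since $T_\lambda(\infty)=1$, the minimum principle makes the inequality strict. By compactness, there is $c_0>0$ such that $\operatorname{Re}T_\lambda(z)\ge c_0$ for all $|z|=\bar\rho$ and $\lambda\in[0,\sigma]\cup\{1\}$.

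*The nonlinear part.* Put $w':=M'-m'$, $\boldsymbol q:=\boldsymbol u-m'\boldsymbol\xi$ and $\boldsymbol p:=M'\boldsymbol\xi-\boldsymbol u$. As a function of $\boldsymbol\xi$, the vector $\boldsymbol q$ is the $w'$-Lipschitz gradient of a convex function $\Psi$ with $\Psi(\boldsymbol 0)=0$ and $\nabla\Psi(\boldsymbol 0)=\boldsymbol 0$. For any two points $\boldsymbol\xi,\boldsymbol\xi^\circ$, [17, Thm. 2.1.5] gives
$$\Psi(\boldsymbol\xi)\ge\Psi(\boldsymbol\xi^\circ)+\langle\boldsymbol q^\circ,\boldsymbol\xi-\boldsymbol\xi^\circ\rangle+\|\boldsymbol q-\boldsymbol q^\circ\|^2/(2w').$$
With $U:=w'(\langle\boldsymbol\xi,\boldsymbol q\rangle-\Psi(\boldsymbol\xi))-\|\boldsymbol q\|^2/2$, this reads $\langle\boldsymbol p,\boldsymbol q-\boldsymbol q^\circ\rangle\ge U-U^\circ$. Taking either point to be the origin gives $0\le U\le\langle\boldsymbol p,\boldsymbol q\rangle$.

Now $Z_\theta=1-\sum_{j\ge1}c_jz^{-j}$ with $c_j=(1-\theta)\theta^{j-1}\rho^{2j}\geq0$, and $\sum_{j\ge1}c_j\bar\rho^{-2j}\le1$. Extending the signals by zero to negative times, we obtain
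$$\langle\boldsymbol p(k),(Z_\theta\boldsymbol q)(k)\rangle\ge U(k)-\sum_{j\ge1}c_jU(k-j).$$
Write $\langle\boldsymbol p,\boldsymbol q\rangle_J:=\sum_{k=0}^J\bar\rho^{-2k}\langle\boldsymbol p(k),\boldsymbol q(k)\rangle$. Summation gives $\langle\boldsymbol p,Z_\theta\boldsymbol q\rangle_J\ge0$ for every $J$.

*The interconnection.* Equation (3) is equivalent to
$$\chi_{\lambda,m'}\,\hat p+\chi_{\lambda,M'}\,\hat q=w'\iota_\lambda. \tag{12}$$
Thus $Z_\theta\boldsymbol q=-T\boldsymbol p+\boldsymbol v$, where the causal operator $T$ acts as $T_\lambda$ on each component and $\hat v=w'Z_\theta\iota_\lambda/\chi_{\lambda,M'}$. By (8), $\|\boldsymbol v\|_J$ is at most a uniform constant times $\|\boldsymbol\xi(0)\|+\|\boldsymbol s(0)\|$. Causality and Parseval's identity give
$$c_0\|\boldsymbol p\|_J^2\le\langle\boldsymbol p,T\boldsymbol p\rangle_J\le\langle\boldsymbol p,\boldsymbol v\rangle_J.$$
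So $\|\boldsymbol p\|_J\le\|\boldsymbol v\|_J/c_0$. By (12) and (8), $\|\boldsymbol q\|_J$ obeys a bound of the same form. Since $\boldsymbol\xi=(\boldsymbol p+\boldsymbol q)/w'$, the claim follows. ∎

### D. Convergence rate analysis

The previous lemmas yield our main result.

**Theorem 6** Assume (1), let $\eta$ be given by (6), and write $m_\rho:=1-\rho^2/\max\{\sigma,\rho\}$. The following statements hold for Algorithm 1.

(i) If $0$ and $\sigma$ are eigenvalues of $P$, no choice of $\varepsilon,\alpha>0$ has a worst-case rate below $\eta(\kappa,\sigma)$, even on admissible scalar quadratic costs.

(ii) Choose
$$\rho=\eta(\kappa,\sigma),\qquad\varepsilon=1+\rho,\qquad\alpha=\frac{m_\rho}{\varepsilon\mu}.$$
Then the rate is at most $\rho$ for all admissible quadratic costs, in every dimension and from every initial point. The same holds for all admissible costs if
$$\sigma\le\frac{\kappa-1}{\kappa+1}\qquad\text{or}\qquad(\kappa-1)^4(1-\sigma)\ge8\kappa. \tag{13}$$

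(iii) Choose
$$\rho=\eta(\kappa+2,\sigma),\qquad\varepsilon=1+\rho,\qquad\alpha=\Big(1+\frac1\kappa\Big)\frac{m_\rho}{\varepsilon\mu}.$$
Then the rate is at most $\rho$ for all admissible costs, in every dimension and from every initial point.

*Proof.* Part (i) is Lemma 1. In (ii) and (iii), if $\sigma<\rho$ we raise $\sigma$ to $\rho$, which preserves (1). We are then in the setting of Section III-C with $m=m_\rho$. We have $K(\rho)=\kappa$ in (ii) and $K(\rho)=\kappa+2$ in (iii).

Under (13), part (ii) follows from Lemmas 2, 3 and 5 with $m'=m$ and $M'=M$.

In (iii) we have $m'=(1+1/\kappa)m$ and $M'=(\kappa+1)m$, so
$$(m'-m)(M-M')=m^2/\kappa\ge m^3/M.$$
Lemmas 2, 3 and 4 therefore give the hypothesis of Lemma 5.

It remains to prove (ii) for quadratic costs. In an eigenbasis of $P$ we have $\boldsymbol u=H\boldsymbol\xi$, with $H$ symmetric and $mI\preceq H\preceq MI$. Equations (3) take the form $A(z)\hat{\boldsymbol\xi}=\boldsymbol\iota(z)$, where $\det A(z)$ is monic of degree $(2N-1)d$. It suffices to show that its roots lie in $|z|\le\rho$. Regard $H$ and $\lambda_2,\dots,\lambda_N$ as free parameters. By continuity of the roots, we may assume $mI\prec H\prec MI$ and $\lambda_N>0$.

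Suppose that $A(z)\boldsymbol v=\boldsymbol 0$ with $|z|=\rho$ and $\boldsymbol v\ne\boldsymbol 0$. By (4), $(H\boldsymbol v)_j=h_{\lambda_j}(z)v_j$. Choose $\varphi$ with $\varphi\omega=f_*(t)$. Lemma 2 then gives the contradiction
$$0\le\sum_jF_{m,M}(h_{\lambda_j}(z),\varphi)\|v_j\|^2=\bar{\boldsymbol v}^T(H-MI)(H-mI)\boldsymbol v<0.$$
Hence no root meets the circle as $H$ moves along the segment to $\frac{m+M}2I$. At that endpoint all the roots lie in the disc by (8), so they do for $H$ as well. ∎

To interpret the theorem, we record the bounds
$$1-\min\Big\{\frac2{\kappa+1},\sqrt{\frac{2(1-\sigma)}\kappa}\Big\}\ \le\ \eta(\kappa,\sigma)\ \le\ \exp\Big(-\min\Big\{\frac2\kappa,\sqrt{\frac{1-\sigma}\kappa}\Big\}\Big). \tag{14}$$
To prove them, let $\rho=\eta(\kappa,\sigma)$, $r=1-\rho$ and $\varepsilon=1+\rho$, and note that $\rho\le e^{-2r/\varepsilon}$. In the first case of (6), the bounds follow from $r/\varepsilon=1/\kappa$ and $r\le1-\sigma$. In the second case, (7) gives $\kappa\le\varepsilon/r$, and the equation $K(\rho)=\kappa$ reads
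$$\varepsilon(1-\sigma)=r^2+(\kappa-1)\,r\Big(r+\frac{\sigma-\rho}\rho\Big).$$
By (7), the right side lies between $\kappa r^2$ and $4\kappa r^2/\varepsilon$, which proves (14).

The same equation describes large networks. For fixed $\kappa$ and $\sigma\to1$,
$$1-\eta(\kappa,\sigma)\sim\sqrt{\frac{2(1-\sigma)}{2\kappa-1}}.$$
For $\kappa=10$ and $1-\sigma=10^{-4}$, the guarantees compare as follows.

| Result | Costs | One minus the certified rate |
|---|---|---|
| [1, Thm. 4] | scalar quadratic | at most $2.3\cdot10^{-5}$ |
| [4], with $\varepsilon=1$ | admissible | about $5.0\cdot10^{-5}$ |
| Theorem 6(iii) | admissible | at least $2.8\cdot10^{-3}$ |

Note also that $\eta(\kappa,\sigma)<\sigma$ whenever $\kappa<(1+\sigma)/(1-\sigma)$. In this range and for quadratic costs, the tuned gradient algorithm improves on the rate $\sigma$ obtained for Newton-Raphson consensus in [1, Thm. 1], although it exchanges no curvatures.

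## IV. The unrelaxed algorithm

For $\varepsilon=1$ and $k\ge1$, Algorithm 1 is the NIDS and exact diffusion recursion
$$\boldsymbol x(k+1)=P\big[2\boldsymbol x(k)-\boldsymbol x(k-1)-\alpha\nabla\boldsymbol\psi(\boldsymbol x(k))+\alpha\nabla\boldsymbol\psi(\boldsymbol x(k-1))\big].$$
Here a step size adapted to the network already gives the square-root dependence. The proof adds a cross term to the usual primal-dual energy, a device used for continuous-time dynamics in [18]. We weight this term by the pseudoinverse of $I-P$.

**Theorem 7** Assume (1), and let $\varepsilon=1$ and $\alpha=\min\{1/(2L),\sqrt{2(1-\sigma)/(\mu L)}\}$. For all admissible costs and all $k\geq0$,
$$\|\boldsymbol x(k)-\boldsymbol x^*\|^2\le3\Big(1+\frac1{18}\min\Big\{\frac1{2\kappa},\sqrt{\frac{2(1-\sigma)}\kappa}\Big\}\Big)^{-k}\Big(\|\boldsymbol x(0)-\boldsymbol x^*\|^2+\frac{2\|\nabla\boldsymbol\psi(\boldsymbol x^*)\|^2}{\mu L}\Big).$$

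*Proof.* Let $\gamma:=1-\sigma$, $W:=I-P$ and $b:=\alpha\mu/4$. For stacks with zero sum put $|\boldsymbol s|^2:=\langle\boldsymbol s,W^\dagger\boldsymbol s\rangle$. Then $\|\boldsymbol s\|\le|\boldsymbol s|$ and $\|W^\dagger\boldsymbol s\|\le|\boldsymbol s|/\sqrt\gamma$. Define
$$V:=\|\boldsymbol\xi\|^2+|\boldsymbol s|^2+2b\langle\boldsymbol\xi,W^\dagger\boldsymbol s\rangle.$$
Since $b\le\sqrt\gamma/2$, the value of $V$ lies between $\frac12$ and $\frac32$ times $\|\boldsymbol\xi\|^2+|\boldsymbol s|^2$.

Admissibility gives $\|\boldsymbol u\|^2\le\alpha L\langle\boldsymbol\xi,\boldsymbol u\rangle$ and $\langle\boldsymbol\xi,\boldsymbol u\rangle\ge4b\|\boldsymbol\xi\|^2$. In particular $\|\boldsymbol\xi-\boldsymbol u\|\le\|\boldsymbol\xi\|$.

Mark the next iterate by $+$. By (2), $\boldsymbol\xi^+=P\boldsymbol e=\boldsymbol\xi-\boldsymbol u-\boldsymbol s^+$. Since $P^2+W\preceq I$,
$$\|\boldsymbol\xi^+\|^2+|\boldsymbol s^+|^2\le\|\boldsymbol e\|^2+2\langle\boldsymbol s,\boldsymbol e\rangle+|\boldsymbol s|^2=\|\boldsymbol\xi-\boldsymbol u\|^2-\|\boldsymbol s\|^2+|\boldsymbol s|^2.$$
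The increment of $2\langle\boldsymbol\xi,W^\dagger\boldsymbol s\rangle$ is
$$-2\langle\boldsymbol u,W^\dagger\boldsymbol s^+\rangle-2|\boldsymbol s^+|^2+2\langle\boldsymbol\xi,W^\dagger W\boldsymbol e\rangle\le\frac{\|\boldsymbol u\|^2}\gamma-|\boldsymbol s^+|^2+2\|\boldsymbol\xi\|\big(\|\boldsymbol\xi\|+\|\boldsymbol s\|\big).$$
Combining these estimates, and using $\alpha L(1+b/\gamma)\le1$ and $b\le1$, we get
$$\begin{aligned}V^+-V&\le-2\langle\boldsymbol\xi,\boldsymbol u\rangle+(1+b/\gamma)\|\boldsymbol u\|^2+(2b+b^2)\|\boldsymbol\xi\|^2-b|\boldsymbol s^+|^2\\&\le-b\big(\|\boldsymbol\xi\|^2+|\boldsymbol s^+|^2\big).\end{aligned}$$
Moreover $\|\boldsymbol\xi^+\|\le\|\boldsymbol\xi\|+|\boldsymbol s^+|$, so $V^+\le\frac92(\|\boldsymbol\xi\|^2+|\boldsymbol s^+|^2)$. Hence $(1+\alpha\mu/18)V^+\le V$. The claim follows from $|\boldsymbol s(0)|^2\le\alpha^2\|\nabla\boldsymbol\psi(\boldsymbol x^*)\|^2/\gamma$. ∎

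The recursion therefore needs $O(\kappa+\sqrt{\kappa/(1-\sigma)})$ iterations per digit. By Lemma 1 and (14), no constant step size improves this order in the worst case as $\kappa$ or $1/(1-\sigma)$ grows.

## V. Conclusions and future work

On fixed networks satisfying (1), a suitable tuning makes the rate of gradient-descent consensus depend on the square root of the spectral gap. For quadratic costs its best worst-case rate is exactly $\eta(\kappa,\sigma)$. The suggestion in [1] that tunings derived for parabolas remain useful in general also acquires a precise form: non-quadratic costs can be handled by adding at most two to the condition number.

Some questions remain open. When (13) fails, we have only bracketed the best rate for non-quadratic costs, and we do not know whether it equals $\eta(\kappa,\sigma)$. Our exact optimality statements concern the two parameters of this algorithm, and accelerated methods remain faster when $\kappa(1-\sigma)$ is large. Finally, the proofs need a fixed matrix. Since arbitrary switching can destabilize NIDS [11], it would be useful to know how slowly the network must vary for the square-root dependence to survive.
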